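# ALGORITHMIC COLLUSION: A SHORT PROOF FOR INDEPENDENT UCB ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Hansen, Misra and Pai (2021) study two symmetric sellers who face deterministic demand and use the UCB algorithm to choose between two prices. Their theorem says that the sellers charge identical prices from the third period on, and that the frequency of the competitive price tends to zero. We prove it with one induction and two displayed estimates. The proof does not distinguish between opening histories or follow the price path, and it gives an explicit logarithmic bound on the number of competitive periods. Like the original argument, it needs the sellers to resolve any tie after the second period in the same way. We show that this condition is necessary for the theorem, and that it holds automatically for almost all profit values.

## 1. Introduction

A seller who hands pricing to a bandit algorithm learns only what its own prices have earned. If a rival's algorithm runs the same experiments at the same times, neither seller sees the gain from undercutting. Each compares a market where both prices are high with one where both are low, and concludes that high prices pay. Supra-competitive prices can thus arise between sellers who never observe each other, in contrast to the setting of Calvano et al. (2020).

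Hansen, Misra and Pai (2021), henceforth HMP, identified this channel. Their Theorem 1 establishes it for two symmetric firms, two prices, deterministic demand and the Upper Confidence Bound (UCB) algorithm. Their proof separates two cases, according to whether the firms' opening experiments match. In the matched case average profits are constant, and the proof follows the price path: it finds when the firms retry the low price, argues that they switch straight back, and bounds the date of the $n$th retrial. In the mismatched case the averages drift, and the conclusion is left to an analogous argument. This is the harder case, because the high price starts with the worst possible record and one must show that it is not abandoned.

In this paper we replace both cases with one observation. Once the firms move together, each holds at most one misleading data point per price. After $n$ trials, that point shifts the average by order $1/n$, whereas the exploration bonus is $\sqrt{2\ln t/n}$. So after a fixed date *the bonus covers the error for every $n$ at once*, and a single comparison of the two indices finishes the proof. We need no switching times, no convergence of averages, and no preliminary argument that either price is tried infinitely often.

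One convention has to be made explicit. HMP define UCB with random tie-breaking, but their proof treats choices after period 2 as deterministic. We assume only what that step uses: the firms do not resolve such a tie differently. This excludes no history on which the theorem is true, and for almost all profit values it excludes no history at all. Some such convention is needed, since independent coin flips can break the first claim of the theorem under HMP's own demand parameters.

Our argument draws on earlier work. The idea that identical states produce identical choices is HMP's. The final comparison of indices, with its constant 8, is the deterministic step in the proof of Theorem 1 of Auer et al. (2002). Letting a confidence radius absorb a few bad observations is familiar from bandits with corrupted rewards (Lykouris et al., 2018). Our contribution is to notice that the unmodified UCB bonus already does this here, which makes the study of the dynamics unnecessary. The proof invokes no outside result.

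The closest later paper is Douglas et al. (2026, Propositions 6 and 7), which extends the synchronization argument to symmetric deterministic bandits and to a version of UCB. Its conclusion is that the high price eventually has the larger average profit. The authors distinguish this from statements about how often the high price is charged, which are our concern. Bichler et al. (2026) give simulation evidence of supra-competitive prices when sellers use the same UCB algorithm. We know of no earlier proof of HMP's full statement other than their own.

Section 2 sets out the model. Section 3 states the theorem and explains the argument, Section 4 discusses ties, and Section 5 concludes. Proofs are in the appendix.

## 2. Competitive Bandits Setup

Two symmetric firms simultaneously choose between prices $p_H>p_L$ in periods $t=1,2,\ldots$. Demand is deterministic: a firm charging $p_x$ against $p_y$ earns exactly $\pi_{xy}$. Profits form a prisoner's dilemma,
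$$\pi_{LH}>\pi_{HH}>\pi_{LL}>\pi_{HL}.$$
We write $\Delta=\pi_{HH}-\pi_{LL}$ for the gain from collusion and $D=\pi_{LH}-\pi_{HL}$ for the range of profits.

Each firm sees only its own prices and profits. Let $n_{x,t}$ be the number of periods before $t$ in which it charged $p_x$, and let $\overline{\pi}_{x,t}$ be its average profit in those periods. Under UCB, it charges in period $t$ a price with the largest index
$$I_{x,t}=\overline{\pi}_{x,t}+b_{x,t},\qquad\text{where}\quad b_{x,t}=\sqrt{\frac{2\ln t}{n_{x,t}}}.$$
An untried price has infinite index, so each firm tries each price once in periods 1 and 2. The two firms may do so in any orders, independently of each other. For later periods we use the following convention.

> **(T)** If both firms face a tie between their two indices in a period $t\ge3$, they resolve it in favor of the same price.

## 3. Theoretical Foundations

The following is Theorem 1 of HMP, with the convention on ties stated and an explicit bound added.

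**THEOREM 1.** *Let both firms run UCB in the deterministic market of Section 2, and let (T) hold. Then, for any opening orders:*

1. *The firms charge the same price in every period $t\ge3$.*
2. *The number $N_t$ of periods among the first $t\ge 2$ in which a given firm charges $p_L$ satisfies*
$$N_t\le\max\Big\{t_0,\;1+\frac{8\ln t}{\Delta^2}\Big\},\qquad\text{where}\quad t_0=\max\{3,\,e^{D^2/2}\}.$$
*In particular, $N_t/t\to0$.*

The proof is in appendix section A.1.

The intuition is that UCB surrounds each average with a margin meant for sampling error. In this market there is no sampling error, and the margin covers the one observation per price that may have been made while the firms disagreed. From period $t_0$ on, the confidence intervals are therefore correct with certainty, but they are intervals for $\pi_{HH}$ and $\pi_{LL}$, the profits from moving *both* prices together. The algorithm selects the better of these two, which is the collusive outcome.

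If profits lie in $[0,1]$, the usual normalization for UCB, then $t_0=3$. For larger profits, a start-up term exponential in the square of the profit scale is unavoidable (appendix section A.3).

## 4. Relevance of Ties

Part (1) of the theorem implies (T), so no weaker condition can deliver it. Condition (T) holds whenever the firms share a fixed rule, such as favoring the high price. It is also automatic, for almost all profit values, when they flip independent coins.

**PROPOSITION 2.** *In the market of Section 2:*

1. *For all profit vectors outside a countable union of hyperplanes in $\mathbb{R}^4$, no tie occurs after period 2. For these profits, Theorem 1 holds under any tie-breaking rules.*
2. *Take HMP's demand $0.48-0.9p_j+0.6p_{-j}$, with zero cost, $p_L=0.4$ and $p_H=0.8$. If ties are broken by independent fair coins, the firms charge different prices in period 13 with probability at least $1/4$.*

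The proof is in appendix section A.2. It is not used in the proof of Theorem 1.

## 5. Conclusion

In the deterministic two-price market, collusion between UCB algorithms that resolve ties alike follows from two facts. Symmetry keeps the firms together after the opening, and the exploration bonus eventually covers whatever the opening got wrong. The second fact survives occasional later disagreements (appendix section A.3). We do not address noisy demand, or whether the frequency of the low price must vanish on every history that violates (T).

## References

AUER, P., N. CESA-BIANCHI, AND P. FISCHER (2002): "Finite-time Analysis of the Multiarmed Bandit Problem," *Machine Learning*, 47, 235–256.

BICHLER, M., J. DURMANN, AND M. OBERLECHNER (2026): "Online Optimization Algorithms in Repeated Price Competition: Equilibrium Learning and Algorithmic Collusion," arXiv:2412.15707, first version 2024.

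CALVANO, E., G. CALZOLARI, V. DENICOLÒ, AND S. PASTORELLO (2020): "Artificial Intelligence, Algorithmic Pricing, and Collusion," *American Economic Review*, 110, 3267–3297.

DOUGLAS, C., F. PROVOST, AND A. SUNDARARAJAN (2026): "The Illusion of Collusion," arXiv:2411.16574, first version 2024.

HANSEN, K. T., K. MISRA, AND M. M. PAI (2021): "Frontiers: Algorithmic Collusion: Supra-competitive Prices via Independent Algorithms," *Marketing Science*, 40, 1–12. We refer to the manuscript dated March 10, 2021.

LYKOURIS, T., V. MIRROKNI, AND R. PAES LEME (2018): "Stochastic Bandits Robust to Adversarial Corruptions," in *Proceedings of the 50th Annual ACM Symposium on Theory of Computing*.

## Appendix A. Proofs and Robustness

### A.1. *Proof of Theorem 1*

PROOF. *Part (1).* Suppose that before period $t\ge3$ the firms have charged $p_H$ equally often, as is the case for $t=3$. Then the outcomes $(p_H,p_L)$ and $(p_L,p_H)$ have occurred equally often, so the firms have the same counts, averages and indices. They therefore charge the same price in period $t$, by (T) if there is a tie, and the supposition holds again for $t+1$.

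*Part (2).* Fix a firm and a period $s\ge t_0$, so that $D\le\sqrt{2\ln s}$. By part (1), every trial of $p_x$ after the first has paid exactly $\pi_{xx}$. Hence, for $x\in\{H,L\}$,
$$|\overline{\pi}_{x,s}-\pi_{xx}|\;\le\;\frac{D}{n_{x,s}}\;\le\;b_{x,s}. \tag{A1}$$
If the firm charges $p_L$ in period $s$, it follows that
$$\pi_{HH}\;\le\;I_{H,s}\;\le\;I_{L,s}\;\le\;\pi_{LL}+2b_{L,s}, \tag{A2}$$
which gives $n_{L,s}\le 8\ln s/\Delta^2$.

Now let $s$ be the last period up to $t$ in which the firm charges $p_L$. Either $N_t\le s<t_0$, or $N_t=1+n_{L,s}\le1+8\ln t/\Delta^2$. ∎

### A.2. *Proof of Proposition 2*

PROOF. *Part (1).* Consider the first period $t\ge3$ in which some firm faces a tie, and let $n_H,n_L$ be its counts, so that $t=n_H+n_L+1$. By the induction in A.1, prices agreed in periods $3,\ldots,t-1$. The tie therefore reads
$$\frac{r_H+(n_H-1)\pi_{HH}}{n_H}-\frac{r_L+(n_L-1)\pi_{LL}}{n_L}=\sqrt{\frac{2\ln t}{n_L}}-\sqrt{\frac{2\ln t}{n_H}},$$
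where the opening profits $(r_H,r_L)$ are either $(\pi_{HH},\pi_{LL})$ or $(\pi_{HL},\pi_{LH})$. This is an affine equation in the four profits. It is nontrivial, since the coefficients of $\pi_{HH}$ and $\pi_{HL}$ sum to one. There are countably many choices of counts and opening, and hence countably many such hyperplanes.

*Part (2).* With $u=0.048$, the profits are $(\pi_{HL},\pi_{LL},\pi_{HH},\pi_{LH})=(0,3u,4u,5u)$. With probability $1/2$ the firms open in opposite orders. In that event, for as long as their later prices agree,
$$\overline{\pi}_{L}-\overline{\pi}_{H}=u\Big(\frac4{n_H}+\frac2{n_L}-1\Big).$$

Let $1\le n\le5$. At counts $(n_H,n_L)=(n,n)$, the bonuses are equal and the difference in averages is $u(6/n-1)>0$, so both firms charge $p_L$.

At counts $(n,n+1)$, the difference in averages is below $u(6/n-1)$. Since $2\ln t>1$, the bonus of $p_H$ exceeds that of $p_L$ by more than $n^{-1/2}-(n+1)^{-1/2}$. The table shows that the bonus prevails, so both firms charge $p_H$.

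| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $u(6/n-1)$ | 0.24 | 0.096 | 0.048 | 0.024 | 0.0096 |
| lower bound on $n^{-1/2}-(n+1)^{-1/2}$ | 0.29 | 0.12 | 0.07 | 0.05 | 0.03 |

The firms thus enter period 13 with counts $(6,6)$, where the two prices have equal averages and equal bonuses. Their coins then disagree with probability $1/2$. ∎

### A.3. *Robustness*

*Later disagreements.* Drop (T), and let $m_s$ be the number of periods before $s$ in which the firms' prices differed. Among a firm's $n=n_{x,s}$ trials of $p_x$, at most $\min\{m_s,n\}\le\sqrt{m_sn}$ paid something other than $\pi_{xx}$. Hence $|\overline{\pi}_{x,s}-\pi_{xx}|\le D\sqrt{m_s/n}$, which is at most $b_{x,s}$ whenever $D^2m_s\le2\ln s$. On any history where this last inequality holds for all $s\ge t_1$, with $t_1\ge3$, the comparison (A2) gives the bound of Theorem 1 with $t_1$ in place of $t_0$. In particular, $N_t/t\to0$ on every history with finitely many disagreements.

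*The start-up term.* Suppose the firms open in opposite orders. Until a firm tries $p_H$ again, its indices satisfy $I_{H,t}=\pi_{HL}+\sqrt{2\ln t}$ and $I_{L,t}>\pi_{LL}$. Both firms therefore charge $p_L$ in every period $t$ with $3\le t\le e^{(\pi_{LL}-\pi_{HL})^2/2}$.
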